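# Sharp Anchor Counts for Gauss–Newton Hessians in State-constrained Elliptic Optimization under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antil, Dolgov and Onwunta treat almost sure state constraints by a smoothed Moreau–Yosida penalty and a Newton-type method whose Hessian evaluates the random PDE at only two parameter values, or anchors. We determine how far this construction can be improved as the penalty parameter $\gamma$ grows. We consider linear-quadratic elliptic control in function space, in $n\le3$ space dimensions, with a Lipschitz coefficient affine in $d$ bounded random variables. We assume a positive control cost, a Slater point, and a smoothing width proportional to $\gamma^{-1/2}$. For every such problem the two-anchor Hessian leaves a condition number of order $\gamma$, up to logarithms, whereas no preconditioning gives $O(\gamma^{1/2})$. We then allow arbitrary anchors with arbitrary spatial weights. For nonnegative weights and $d\ge n$, the worst-case number of anchors needed for a bounded condition number is $\Theta(\gamma^{n/8})$. For signed weights and any $d$ it is $\Theta((\log\gamma)^d)$, even if different anchors may be coupled pointwise. Each of these two lower bounds is attained by a single problem independent of $\gamma$.

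## 1. Introduction

### 1.1. Informal statement of results

Let $S(\xi)$ be the Dirichlet solution operator of $-\nabla\cdot(a(x,\xi)\nabla y)=u$ on $D\subset\mathbb R^n$, where $\xi\in[-1,1]^d$ is random. To impose $S(\xi)u+y_f\ge\psi$ almost surely, Antil, Dolgov and Onwunta [1] minimize

$$
j_\gamma(u)=\frac12\mathbb E\|Su+y_f-y_d\|^2+\frac\alpha2\|u\|^2+\frac\gamma2\mathbb E\|g_\varepsilon(Su+y_f-\psi)\|^2. \tag{1.1}
$$

Here $g_\varepsilon(r)=\varepsilon\log(1+\mathrm e^{-r/\varepsilon})$, and their algorithm sets $\varepsilon=\varepsilon_0\gamma^{-1/2}$. The exact Hessian involves the PDE at every $\xi$. In [1, §4.3] it is replaced by the quadratic form

$$
\tilde H[v]=\alpha\|v\|^2+\|S(\bar\xi)v\|^2+\gamma\|S(\xi_*)v\|^2, \tag{1.2}
$$

where $\bar\xi=\mathbb E\xi$ and $\xi_*$ is the mean of $\xi$ weighted by $-g_\varepsilon'$.

One can try to improve (1.2) by adding anchors, moving them, and localizing their contributions in space. This leads to the forms

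$$
P[v]=\beta\|v\|^2+\sum_{i=1}^m\int_{\overline D}(S(\xi^i)v)^2\,dW_i , \tag{1.3}
$$

where the weights $W_i$ are measures. One application of $P$ takes $m$ forward and $m$ adjoint solves. Monte Carlo, quasi-Monte Carlo, Gaussian quadrature and importance sampling all produce forms (1.3) with $W_i\ge0$. We measure the quality of $P$ by the condition number of the exact Hessian at the minimizer, preconditioned by $P$.

**Theorem 1.1 (Informal statement of Theorems 4.1 and 5.1).** *Suppose $n\le3$, $\alpha>0$, the coefficient is Lipschitz in $x$ and affine in $\xi$, and a Slater point exists. Fix $K\ge2$. As $\gamma\to\infty$, the worst-case number of anchors needed for a condition number at most $K$ is*

- *$\Theta(\gamma^{n/8})$ for nonnegative weights, provided $d\ge n$;*
- *$\Theta((\log\gamma)^d)$ for signed weights, for every $d\ge1$.*

Thus requiring nonnegative weights can cost superpolynomially more PDE solves, although the form being approximated is itself an average of squares.

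**Proposition 1.2 (Informal statement of the consequences for the algorithm).** *Under the same assumptions, the following hold for every problem.*

- *The form (1.2) gives a condition number $\gamma^{1-o(1)}$. The identity gives $O(\gamma^{1/2})$.*
- *If the minimizer is interior to the admissible set, the iteration of [1] needs at least $\gamma^{1-o(1)}$ steps to halve the error from suitable starting points arbitrarily close to it.*
- *In the same situation, an explicit signed rule with $O((\log\gamma)^d)$ anchors halves the error in every step near the minimizer.*

These statements concern the undiscretized problem, with $\alpha$, $d$ and the other data fixed. They do not contradict the performance reported in [1] for moderate $\gamma$. We count PDE solves per application of $P$, and not the cost of computing the weights or inverting $P$.

### 1.2. The context and existing literature

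Moreau–Yosida approximation of almost sure state constraints was analyzed by Gahururu, Hintermüller and Surowiec [7]. The smoothing in (1.1) and the form (1.2) come from [1], which points to a related Hessian of Garreis and Ulbrich [8]. No spectral estimate for (1.2) is given in [1].

For random control problems without state constraints, Rosseel and Wells [14] observed that a mean-based preconditioner deteriorates for small control costs. Nobile and Vanzan [12] constructed preconditioners that are robust in this limit. They use only positive quadrature weights, in order to preserve convexity. Li, Onwunta and Wang [11] prove spectral bounds for a preconditioned semismooth Newton method for box-constrained problems with random coefficients. Preconditioners for deterministic penalized state constraints are studied in [13, 15]. We know of no earlier lower bound on the number of parameter values that a Hessian for (1.1) must use.

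Our upper bound for nonnegative weights applies the sparsification theorem of Batson, Spielman and Srivastava [2], in the stable-rank version of Cohen, Nelson and Woodruff [5]. The signed rule is an instance of product integration [16].

The main contributions are the lower bounds. A rank count cannot give them, since a single term of (1.3) may have infinite rank. For nonnegative weights, we construct $n$ controls whose states vanish at a random contact point. They force each anchor to spend its weight near one point of $D$. For signed weights, we construct an even and an odd control that no given set of $m$ anchors can distinguish.

**Outline:** Section 2 fixes the setting and collects basic estimates. Section 3 analyzes (1.2). Sections 4 and 5 treat nonnegative and signed weights. Two arguments about polynomials are placed in the appendices.

## 2. Problem Formulation

### 2.1. Notation and assumptions

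Let $n\in\{1,2,3\}$, and let $D\subset\mathbb R^n$ be a bounded domain that is a convex polyhedron or has a $C^{1,1}$ boundary. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$. The space $X=H^2(D)\cap H^1_0(D)$ embeds continuously in $C^{0,1/2}(\overline D)$ and compactly in $C(\overline D)$.

Let $\mathbb P$ be a Borel probability measure on $\Gamma=[-1,1]^d$. Put $\Xi=\overline D\times\Gamma$ and $\pi=dx\otimes\mathbb P$. Throughout, $\gamma\ge2$ and $\varepsilon=\varepsilon_0\gamma^{-1/2}$ with $\varepsilon_0>0$ fixed. Positive constants $c,C$ may depend on the problem and on $\varepsilon_0$, but not on $\gamma$, the anchors, their number or their weights.

**Assumption 2.1.**

- (Coefficient) $a(x,\xi)=a_0(x)+\sum_{k=1}^d\xi_ka_k(x)$, with $a_k\in C^{0,1}(\overline D)$ and $a>0$ on $\Xi$.
- (Data) $\alpha>0$, $y_d\in L^2(D)$ and $y_f,\psi\in C(\Xi)$.
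- (Controls) $\mathcal U_{ad}\subset L^2(D)$ is closed, bounded and convex.
- (Slater condition) With $r(u):=Su+y_f-\psi$, there are $\hat u\in\mathcal U_{ad}$ and $\delta>0$ such that $r(\hat u)\ge\delta$ on $\Xi$.

The operator $A(\xi)=-\nabla\cdot(a(\cdot,\xi)\nabla\,\cdot\,)$ is an isomorphism from $X$ to $L^2(D)$ [10, Chs. 2–3]. Its inverse $S(\xi)$ is norm continuous in $\xi$, so $\|Sv\|_{C(\Xi)}\le C\|v\|$.

### 2.2. Exact and anchored Hessians

Put $\phi=g_\varepsilon^2/2$, and let $j$ be the sum of the first two terms in (1.1). Then $j_\gamma(u)=j(u)+\gamma\int\phi(r(u))\,d\pi$ is smooth and strongly convex. We identify bounded quadratic forms with self-adjoint operators. The Hessian is

$$
H(u)[v]=\alpha\|v\|^2+\int_\Xi\big(1+\gamma\phi''(r(u))\big)(Sv)^2\,d\pi .
$$

Let $u^\gamma$ minimize $j_\gamma$ over $\mathcal U_{ad}$, and set

$$
r^\gamma=r(u^\gamma),\qquad w_\gamma=\gamma\phi''(r^\gamma),\qquad H_\gamma=H(u^\gamma).
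$$

**Definition 2.2.** An *anchored Hessian* is a form (1.3) with $\beta\in\mathbb R$, $\xi^i\in\Gamma$, and finite signed Borel measures $W_i$ on $\overline D$. All of these may depend on $\gamma$ and on the problem. For a bounded form $P$ that is positive on nonzero vectors, put

$$
\kappa(P)=\sup_{v\ne0}\frac{H_\gamma[v]}{P[v]}\Big/\inf_{v\ne0}\frac{H_\gamma[v]}{P[v]}.
$$

For other forms put $\kappa(P)=\infty$.

Along an orthonormal sequence $(v_k)$, compactness and dominated convergence give $H_\gamma[v_k]\to\alpha$ and $P[v_k]\to\beta$. An anchored Hessian with $\kappa(P)<\infty$ can therefore be rescaled so that

$$
P\le H_\gamma\le\kappa(P)P,\qquad 0<\beta\le\alpha. \tag{2.1}
$$

### 2.3. Basic estimates

Let $\sigma(t)=1/(1+\mathrm e^{-t})$ and $\omega(t)=\varepsilon_0^2\,\sigma(-t)\log(1+\mathrm e^{-t})$. Then

$$
-\gamma\phi'(r)=\varepsilon^{-1}\omega(r/\varepsilon). \tag{2.2}
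$$

**Lemma 2.3.** *For $r\in\mathbb R$ and $r'\ge r+\varepsilon/2$,*

$$
\tfrac14\min\{1,\mathrm e^{-2r/\varepsilon}\}\le\phi''(r)\le2\min\{1,\mathrm e^{-2r/\varepsilon}\}, \tag{2.3}
$$

$$
\tfrac\varepsilon2\phi''(r)\le-\phi'(r)\le\varepsilon\,\mathrm e^{-2r/\varepsilon}, \tag{2.4}
$$

$$
\phi'(r')-\phi'(r)\ge\tfrac{\varepsilon}{4\mathrm e}\phi''(r). \tag{2.5}
$$

*Proof.* Write $t=-r/\varepsilon$, $\sigma=\sigma(t)$ and $L=\log(1+\mathrm e^t)$. Then $-\phi'=\varepsilon L\sigma$ and $\phi''=\sigma^2+L\sigma(1-\sigma)$. The inequalities $\sigma\le L\le\mathrm e^t=\sigma/(1-\sigma)$ give $\sigma^2\le\phi''\le2\sigma^2$ and (2.4). Since $\frac12\min\{1,\mathrm e^t\}\le\sigma\le\min\{1,\mathrm e^t\}$, we obtain (2.3). For (2.5), integrate $\phi''$ over $[r,r+\varepsilon/2]$ and use $\sigma(t-\frac12)\ge\mathrm e^{-1/2}\sigma(t)$. ∎

The full Gauss–Newton Hessian has the weight $(g_\varepsilon')^2=\sigma^2$ in place of $\phi''$. By this proof it lies between $H(u)/2$ and $H(u)$, so using it as the reference changes $\kappa$ by at most a factor of two.

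**Lemma 2.4.** *We have $\int_\Xi w_\gamma\,d\pi\le C\sqrt\gamma$, and hence $\alpha I\le H_\gamma\le C\sqrt\gamma\,I$.*

*Proof.* We bound the multiplier $\zeta=-\gamma\phi'(r^\gamma)\ge0$ by the Slater argument of [1, 7]. Testing the optimality condition with $\hat u$ gives

$$
\delta\int\zeta\,d\pi\le\int\zeta\,r(\hat u)\,d\pi\le(\nabla j(u^\gamma),\hat u-u^\gamma)+\int\zeta\,r^\gamma\,d\pi .
$$

The first term on the right is bounded. By (2.4), $\zeta r^\gamma\le\gamma\varepsilon^2=\varepsilon_0^2$. Thus $\int\zeta\,d\pi\le C$. Finally, (2.4) gives $w_\gamma\le2\zeta/\varepsilon$. ∎

Let $T_\nu$, $\nu\in\mathbb N_0^d$, be the tensor Chebyshev polynomials. Let $I_qF=\sum_{i=1}^{q^d}F(\xi^i)L_i$ denote interpolation on the tensor grid of the $q$ Chebyshev zeros. The next lemma is standard, and Appendix A recalls its proof.

**Lemma 2.5.** *We have $|L_i|\le2^d$ on $\Gamma$, and $S(\xi)=\sum_\nu T_\nu(\xi)S_\nu$ with $\|S_\nu\|_{L^2\to X}\le C\mathrm e^{-c|\nu|}$. For $q\ge1$,*

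$$
\sup_\Gamma\|S-I_qS\|_{L^2\to X}\le C\mathrm e^{-cq},\qquad
\sup_\Xi\big|(Sv)^2-I_q\big((Sv)^2\big)\big|\le C\mathrm e^{-cq}\|v\|^2 .
$$

### 2.4. Problems with a prescribed gap

Both examples below are obtained by prescribing the distance between the state and the obstacle.

**Lemma 2.6.** *Let $D,a,\alpha,\mathbb P$ be as above. Let $\rho\in C(\Xi)$ be nonnegative, and positive on $\partial D\times\Gamma$. Let $\mathcal M$ be a bounded linear functional on $L^2(D)$. Set $y_d=y_f=0$, define $u^*$ by $(\nabla j(u^*),\cdot)=\mathcal M$, and put*

$$
\psi=Su^*-\rho,\qquad \mathcal U_{ad}=\{u:\|u-u^*\|\le|D|^{1/2}\}.
$$

*Then Assumption 2.1 holds. With $\eta=\sup_{\|v\|=1}|\mathcal M(v)+\gamma\int\phi'(\rho)Sv\,d\pi|$, we have*

$$
\|u^\gamma-u^*\|\le\frac\eta\alpha,\qquad
\gamma\int_\Xi\big(\phi'(r^\gamma)-\phi'(\rho)\big)(r^\gamma-\rho)\,d\pi\le\frac{\eta^2}\alpha. \tag{2.6}
$$

*Proof.* The strong maximum principle gives $S(\xi)1>0$ in $D$. Hence $r(u^*+1)=\rho+S1$ is positive on the compact set $\Xi$, which is the Slater condition.

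Put $e=u^\gamma-u^*$. We have $\eta=\|\nabla j_\gamma(u^*)\|$ and $(\nabla j_\gamma(u^\gamma),e)\le0$. Therefore

$$
\alpha\|e\|^2+\gamma\int\big(\phi'(r^\gamma)-\phi'(\rho)\big)(r^\gamma-\rho)\,d\pi
\le(\nabla j_\gamma(u^\gamma)-\nabla j_\gamma(u^*),e)\le\eta\|e\|.
$$

Both terms on the left are nonnegative, and (2.6) follows. ∎

## 3. The two-anchor Hessian

In this section $p=4(n+d+1)/n$.

**Theorem 3.1.** *Under Assumption 2.1, for all $\bar\xi,\xi_*\in\Gamma$,*

$$
c\,\gamma(\log\gamma)^{-p}\le\kappa(\tilde H)\le C\gamma,\qquad\text{whereas}\qquad\kappa(I)\le C\sqrt\gamma .
$$

*Moreover, every anchored Hessian with spatially constant weights $dW_i=t_i\,dx$, $t_i\ge0$, satisfies $\kappa(P)\ge c\,\kappa(I)(\log\gamma)^{-p}$, whatever the number of anchors.*

The proof uses a direction that (1.2) penalizes heavily but that hardly affects the constraint. The iterated Caccioppoli estimate in its construction follows Bebendorf and Hackbusch [3].

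**Lemma 3.2.** *For each $\gamma$ there is $v$ with $\|v\|=1$, $H_\gamma[v]\le C$, and $\|S(\xi)v\|^2\ge c(\log\gamma)^{-p}$ for all $\xi\in\Gamma$.*

*Proof.* The functions $r(u)$, $u\in\mathcal U_{ad}$, are equicontinuous. On $\partial D\times\Gamma$ they coincide with $r(\hat u)\ge\delta$. So there is a ball $B_{2R}\Subset D$, independent of $\gamma$, with $r^\gamma\ge\delta/2$ on $B_{2R}\times\Gamma$. By (2.3), $w_\gamma\le2\gamma\mathrm e^{-\delta/\varepsilon}\le C$ there. Consequently,

$$
H_\gamma[v]\le C\|v\|^2+2\gamma\sup_\xi\|S(\xi)v\|_{L^2(D\setminus B_{2R})}^2. \tag{3.1}
$$

Fix an integer $q\ge1$ and put $D_k=D\setminus\overline B_{R(1+k/q)}$, using concentric balls. For $0\le k<q$ choose a Lipschitz cutoff $0\le\chi_k\le1$ that vanishes outside $D_k$, equals one on $D_{k+1}$, and satisfies $|\nabla\chi_k|\le q/R$.

Let $v$ be supported in $B_R$, and put $y=S(\xi)v$. Testing the PDE with $\chi_k^2y$ gives $\int a|\nabla(\chi_ky)|^2=\int ay^2|\nabla\chi_k|^2$. Thus

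$$
\|\nabla(\chi_ky)\|\le Cq\|y\|_{L^2(D_k)}.
$$

The $N$th Dirichlet eigenvalue of the Laplacian on $D$ is at least $cN^{2/n}$. Hence, for some $N\le Cq^n$, orthogonality of $\chi_ky$ to the first $N$ eigenfunctions implies

$$
\|y\|_{L^2(D_{k+1})}\le\|\chi_ky\|\le\mathrm e^{-1}\|y\|_{L^2(D_k)}.
$$

Impose this orthogonality for all $k<q$ and at all $q^d$ Chebyshev nodes. These are at most $Cq^{n+d+1}$ homogeneous linear conditions on $v$. By Lemma 2.5 they imply

$$
\sup_\xi\|S(\xi)v\|_{L^2(D_q)}\le C(q^d\mathrm e^{-q}+\mathrm e^{-cq})\|v\|\le\gamma^{-1/2}\|v\|
$$

for $q=\lceil C\log\gamma\rceil$ with $C$ large. Then (3.1) gives $H_\gamma[v]\le C\|v\|^2$.

To satisfy the conditions, place in $B_R$ more disjoint translates of a smooth bump of width $\ell$ than there are conditions. This is possible with $\ell^{-n}\le Cq^{n+d+1}$. Some combination $v$ of them has norm one and satisfies all conditions. Scaling gives $\|v\|_{H^2}\le C\ell^{-2}$, so

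$$
1=(S(\xi)v,A(\xi)v)\le C\ell^{-2}\|S(\xi)v\|.
$$

Since $\ell^4\ge c(\log\gamma)^{-p}$, the lemma follows. ∎

*Proof of Theorem 3.1.* Lemma 2.4 gives $\kappa(I)=\|H_\gamma\|/\alpha\le C\sqrt\gamma$. Along an orthonormal sequence $H_\gamma/\tilde H$ tends to one, while Lemma 3.2 gives

$$
\lambda:=\inf_{v\ne0}H_\gamma[v]/\tilde H[v]\le C(\log\gamma)^p/\gamma. \tag{3.2}
$$

This proves the lower bound on $\kappa(\tilde H)$.

The norms $\|S(\xi)v\|=\sup_{0\ne z\in X}(v,z)/\|A(\xi)z\|$ are equivalent uniformly in $\xi$. Since $w_\gamma\le2\gamma$, we get $H_\gamma\le C\tilde H$. Also $\tilde H\le C\gamma H_\gamma$, and the upper bound follows.

For constant weights, normalize $P$ by (2.1). Testing $P\le H_\gamma$ with the vector of Lemma 3.2 gives $\sum_it_i\le C(\log\gamma)^p$. Hence $\|H_\gamma\|\le\kappa(P)\|P\|\le C\kappa(P)(\log\gamma)^p$. ∎

At a fixed penalty and with exact expectations, the algorithm of [1, §4.4] reads

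$$
u_{l+1}=\mathcal P_{\mathcal U_{ad}}\big(u_l-\delta_l\tilde H(u_l)^{-1}\nabla j_\gamma(u_l)\big),\qquad0\le\delta_l\le1. \tag{3.3}
$$

Here $\mathcal P_{\mathcal U_{ad}}$ is the projection, and $\tilde H(u)$ uses the anchor $\xi_*(u)=\int\xi\,g_\varepsilon'(r(u))\,d\pi\big/\int g_\varepsilon'(r(u))\,d\pi$.

**Corollary 3.3.** *Let Assumption 2.1 hold, let $\gamma$ be sufficiently large, and suppose that $u^\gamma$ lies in the $L^2$-interior of $\mathcal U_{ad}$. Every neighborhood of $u^\gamma$ contains a point $u_0\ne u^\gamma$ such that, for all choices of steps in (3.3),*

$$
\|u_l-u^\gamma\|>\tfrac12\|u_0-u^\gamma\|\qquad\text{for }l\le c\,\gamma(\log\gamma)^{-p}.
$$

*Gradient descent with step $1/\|H_\gamma\|$ halves the error within $C\sqrt\gamma$ steps from every point sufficiently close to $u^\gamma$.*

*Proof.* Write $\tilde H=\tilde H(u^\gamma)$. The operator $\tilde H^{-1}H_\gamma-I$ is compact and self-adjoint in the $\tilde H$ inner product. For large $\gamma$ the number $\lambda$ in (3.2) is less than one, so it is an eigenvalue of $\tilde H^{-1}H_\gamma$. Let $e_0$ be an eigenvector.

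The map $u\mapsto\tilde H(u)$ is norm continuous, and the projection is inactive near $u^\gamma$. One step therefore sends an error $e$ to $(I-\delta_l\tilde H^{-1}H_\gamma)e+o(\|e\|)$, uniformly in $\delta_l$. For $u_0=u^\gamma+te_0$ and $l\le1/(3\lambda)$ we obtain

$$
u_l-u^\gamma=t\prod_{i<l}(1-\delta_i\lambda)\,e_0+o(t)\qquad(t\to0),
$$

uniformly in the steps. The product is at least $2/3$, which proves the first claim. The second holds because the derivative of the gradient step at $u^\gamma$ has norm $1-\alpha/\|H_\gamma\|\le1-c/\sqrt\gamma$. ∎

## 4. Anchored Hessians with nonnegative weights

**Theorem 4.1.**

*(a) Under Assumption 2.1, for every $K\ge2$ there is an anchored Hessian with nonnegative weights, $\kappa(P)\le K$, and at most $C(1+(\sqrt\gamma/K)^{n/4})$ anchors. The constant is independent of $K$.*

*(b) Let $n\le3$, $d\ge n$ and $\alpha,\varepsilon_0>0$. There is a problem satisfying Assumption 2.1, with $D$ the unit ball, $\mathbb P$ uniform and $a=1+\tau\sum_{k\le n}\xi_kx_k$, that has the following property. For all sufficiently large $\gamma$, the minimizer $u^\gamma$ is interior, and every anchored Hessian with $m\ge1$ anchors and nonnegative weights satisfies*

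$$
\kappa(P)\ge c\min\{\gamma^{1/2}m^{-4/n},\ \gamma^{1/n}m^{-2/n}\}. \tag{4.1}
$$

For $n\le2$ the first entry in (4.1) is the smaller one, so (a) is sharp for all $K\ge2$. For $n=3$ it is sharp for $2\le K\le\gamma^{1/6}$. For fixed $K$, the count is $\Theta(\gamma^{n/8})$ in all three dimensions.

### 4.1. The upper bound

For $z=(x,\xi)\in\Xi$, define $G(z)\in L^2(D)$ by $(G(z),v)=(S(\xi)v)(x)$. The Hölder embedding of $X$ and the continuity of $S$ show that $G$ is continuous.

**Lemma 4.2.** *For each $N\ge1$ there is a subspace $V_N\subset L^2(D)$ of dimension at most $CN$ with $\operatorname{dist}(G(z),V_N)^2\le CN^{1-4/n}$ for all $z\in\Xi$.*

*Proof.* Put $\theta=2/n-1/2>0$. Extend $y\in X$ to a cube and interpolate by multilinear finite elements of mesh size comparable to $k^{-1/n}$. This gives linear maps $\Pi_k$ of rank at most $Ck$ such that

$$
\|y-\Pi_ky\|_{C(\overline D)}\le C(1+k)^{-\theta}\|y\|_X,\qquad k\ge0,
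$$

where $\Pi_0=0$. Set $k_\nu=\lfloor N(1+|\nu|)^{-d-1}\rfloor$. As $(x,\xi)$ varies, the functionals

$$
v\mapsto\sum_\nu T_\nu(\xi)(\Pi_{k_\nu}S_\nu v)(x)
$$

span a space of dimension at most $C\sum_\nu k_\nu\le CN$. By Lemma 2.5, they differ from $G(x,\xi)$ in norm by at most

$$
CN^{-\theta}\sum_\nu\mathrm e^{-c|\nu|}(1+|\nu|)^{(d+1)\theta}\le CN^{-\theta}.\qquad∎
$$

We use the following special case of the deterministic sampling theorem in [5, §§1, 4].

> Let $M'=\sum_if_i\otimes f_i$ be a finite sum in a Euclidean space, with $\|M'\|\le1$ and $\operatorname{tr}M'\le k$, where $k\ge1$. There are $t_i\ge0$, at most $C_0k$ of them nonzero, with $\|M'-\sum_it_if_i\otimes f_i\|\le1/4$. The constant $C_0$ is absolute.

*Proof of Theorem 4.1(a).* Put $d\mu=(1+w_\gamma)\,d\pi$ and $\mathcal K=\int G\otimes G\,d\mu$, so that $H_\gamma=\alpha I+\mathcal K$. Set

$$
\beta=\alpha K/2,\qquad F=(\beta I+\mathcal K)^{-1/2}G,\qquad M=\int F\otimes F\,d\mu=\mathcal K(\beta I+\mathcal K)^{-1}.
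$$

Then $\|M\|<1$ and $M\le\mathcal K/\beta$. Take $N=\lceil(\sqrt\gamma/K)^{n/4}\rceil$ and split the trace between $V_N$ and its orthogonal complement. Lemmas 2.4 and 4.2 give

$$
\operatorname{tr}M\le\dim V_N+\beta^{-1}\int\operatorname{dist}(G,V_N)^2\,d\mu\le CN+C\frac{\sqrt\gamma}KN^{1-4/n}\le CN .
$$

Since $F$ is uniformly continuous, a finite Riemann sum $M'$ approximates $M$ in trace norm to within $\min\{1/12,1-\|M\|\}$. Apply the quoted theorem in the span of its vectors. We obtain $m\le CN$ points $z_i=(x^i,\xi^i)$ and $t_i\ge0$ with

$$
\Big\|M-\sum_it_iF(z_i)\otimes F(z_i)\Big\|\le\frac13 .
$$

The form $P=\beta I+\sum_it_iG(z_i)\otimes G(z_i)$ is an anchored Hessian with $W_i=t_i\delta_{x^i}$. It satisfies $\frac23(\beta I+\mathcal K)\le P\le\frac43(\beta I+\mathcal K)$. Since $H_\gamma\le\beta I+\mathcal K\le\frac K2H_\gamma$, we conclude that $\kappa(P)\le K$. ∎

### 4.2. A problem with a moving contact point

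It suffices to take $d=n$, since nothing will depend on the other random variables. Let $D$ be the unit ball, let $\mathbb P$ be uniform, and put $a=1+\tau\,\xi\cdot x$ with $0<\tau\le1/(2\sqrt n)$. Then $\frac12\le a\le\frac32$. For smooth $\mathbf f$ and bounded $f$, the standard elliptic estimates [9, Thms. 8.16, 9.15 and Lemma 9.17] give

$$
\|S(\xi)\nabla\cdot\mathbf f\|_\infty\le C_n\|\mathbf f\|_\infty,\qquad\|S(\xi)f\|_{C^1(\overline D)}\le C_n\|f\|_\infty. \tag{4.2}
$$

Since $\nabla a=\tau\xi$, we can take $\tau$ so small that

$$
\|S(\xi)\nabla\cdot(z\nabla a/a)\|_\infty\le\tfrac13\|z\|_\infty\qquad\text{for all }z\in C_c^\infty(D). \tag{4.3}
$$

For small $\tau$ the Neumann series also gives

$$
S(\xi)=\sum_\nu\xi^\nu R_\nu,\qquad\sum_\nu\|R_\nu\|_{L^2\to X}<\infty. \tag{4.4}
$$

Consider the $n$ controls $v_k=(2n+4)x_k$, and collect their states in the vector $Y=(Sv_1,\dots,Sv_n)$.

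**Lemma 4.3.** *For sufficiently small $\tau$ there is a continuous map $\hat x:\Gamma\to\{|x|\le\frac12\}$ such that*

$$
\tfrac12(1-|x|^2)\,|x-\hat x(\xi)|\le|Y(x,\xi)|\le\tfrac32|x-\hat x(\xi)|\qquad\text{on }\Xi. \tag{4.5}
$$

*The law of $\hat x(\xi)$ has a bounded density, which is bounded away from zero on a cube $Q\subset D$.*

*Proof.* Regard $Y$ as a function of $\theta=\tau\xi$. At $\theta=0$ it equals $x(1-|x|^2)$. The Dirichlet Laplacian is an isomorphism from $C^{2,1/2}(\overline D)$, with zero boundary values, onto $C^{0,1/2}(\overline D)$ [9, Thm. 6.14]. A Neumann series shows that $\theta\mapsto Y(\cdot,\theta)\in C^2(\overline D)$ is analytic near zero.

Division by $1-|x|^2$ maps $C^2$ functions vanishing on $\partial D$ boundedly into $C^1(\overline D)$. Thus $Z=Y/(1-|x|^2)$ is $C^1$ in $(x,\theta)$ and $Z(x,0)=x$. For small $\theta$ we have $|\partial_xZ-I|\le\frac12$ on $\overline D$.

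The function $\partial_{\theta_l}Y_k(\cdot,0)$ vanishes on $\partial D$. Its negative Laplacian is

$$
\nabla\cdot\big(x_l\nabla Y_k(x,0)\big)=\delta_{kl}(1-|x|^2)-(2n+6)x_kx_l .
$$

The mean of this expression over $|x|=t$ is $\delta_{kl}(1-3(n+2)t^2/n)$. Solving the radial equation, the spherical mean of $\partial_{\theta_l}Y_k(\cdot,0)$ is

$$
\delta_{kl}\Big(\frac{1-t^2}{2n}-\frac{3(1-t^4)}{4n}\Big).
$$

Setting $t=0$ gives $\partial_\theta Z(0,0)=-I/(4n)$.

By the implicit function theorem, $Z(\cdot,\theta)$ has a zero $\hat x$ near the origin that is $C^1$ in $\theta$, with derivative $I/(4n)$ at $\theta=0$. For small $\tau$, the map $\xi\mapsto\hat x$ is therefore a diffeomorphism on a neighborhood of $\Gamma$, with $|\hat x|\le\frac12$. This proves the assertion about the density. Finally, convexity of $D$ gives $\frac12|x-\hat x|\le|Z|\le\frac32|x-\hat x|$, and (4.5) follows. ∎

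Fix such a $\tau$. Define the problem by Lemma 2.6, with

$$
\rho(x,\xi)=|x-\hat x(\xi)|^n,\qquad\mathcal M(v)=\omega_0\,\mathbb E\big[(S(\xi)v)(\hat x(\xi))\big],\qquad\omega_0=\int_{\mathbb R^n}\omega(|x|^n)\,dx .
$$

None of these data depends on $\gamma$. Put $h=\varepsilon^{1/n}$, and assume $\gamma$ is large enough that $h\le1$.

**Lemma 4.4.** *For this problem, $\|u^\gamma-u^*\|\le Ch^2$ and*

$$
\int_\Xi w_\gamma|x-\hat x|^2\,d\pi\le Ch^2/\varepsilon. \tag{4.6}
$$

*Moreover, $w_\gamma\ge c\gamma$ on $\{|x-\hat x|\le h\}$, except on a set of $\pi$-measure at most $Ch^4$.*

*Proof.* We first show that $\eta\le Ch^2$ in Lemma 2.6. By (2.2),

$$
-\gamma\phi'(\rho)=\omega_h(x-\hat x),\qquad\omega_h(x):=h^{-n}\omega(|x/h|^n).
$$

The kernel $\omega_h$ is even, has mass $\omega_0$, and has second moment $Ch^2$. Plancherel's theorem gives

$$
\|\omega_0y-\omega_h*y\|_{L^2(\mathbb R^n)}\le Ch^2\|y\|_{H^2(\mathbb R^n)} .
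$$

Let $\mathcal E:H^2(D)\to H^2(\mathbb R^n)$ be a bounded extension operator. The mass of $\omega_h(\cdot-\hat x)$ outside $D$ is at most $Ch^2$, because $|\hat x|\le\frac12$. Using (4.4) and the bounded density of $\hat x$, we find

$$
\Big|\mathcal M(v)+\gamma\int\phi'(\rho)Sv\,d\pi\Big|
\le Ch^2\|v\|+\sum_\nu\mathbb E\big|(\omega_0\mathcal ER_\nu v-\omega_h*\mathcal ER_\nu v)(\hat x)\big|\le Ch^2\|v\|.
$$

Now (2.6) gives the estimate for $u^\gamma$. It also gives $\int\Phi\,d\pi\le Ch^4$, where

$$
\Phi=\gamma\big(\phi'(r^\gamma)-\phi'(\rho)\big)(r^\gamma-\rho)\ge0 .
$$

On $E_1=\{\rho\le\varepsilon,\ r^\gamma>2\varepsilon\}$, inequalities (2.3) and (2.5) give $\Phi\ge c\gamma\varepsilon^2\ge c$. Hence $\pi(E_1)\le Ch^4$. On the rest of $\{\rho\le\varepsilon\}=\{|x-\hat x|\le h\}$, (2.3) gives $w_\gamma\ge c\gamma$.

On $E_2=\{\rho\ge\varepsilon,\ r^\gamma\le\rho/2\}$, (2.5) gives $\Phi\ge c\varepsilon w_\gamma\rho$. There we also have $h\le|x-\hat x|\le2$, so $|x-\hat x|^2\le2\rho/h$ for each $n\le3$. Thus $E_2$ contributes at most $Ch^3/\varepsilon$ to (4.6).

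Outside $E_2$, (2.3) gives $w_\gamma\le C\gamma\mathrm e^{-\rho/\varepsilon}$. This region contributes at most $C\gamma h^{n+2}\le Ch^2/\varepsilon$. ∎

### 4.3. The lower bound

*Proof of Theorem 4.1(b).* Lemma 4.4 shows that $u^\gamma$ is interior for large $\gamma$. Let $P$ have nonnegative weights and finite $\kappa(P)$, and normalize it by (2.1). Test $P\le H_\gamma$ with $v_1,\dots,v_n$. By (4.5) and (4.6),

$$
\sum_{i=1}^m\int|Y(x,\xi^i)|^2\,dW_i(x)\le\sum_{k=1}^nH_\gamma[v_k]\le C(1+h^2/\varepsilon). \tag{4.7}
$$

We construct a control whose state vanishes at the contact point of each anchor, but is large at a fixed fraction of all contact points.

*The test control.* Divide $Q$ into $N=\lceil(2m)^{1/n}\rceil^n$ congruent cubes, with centers $x^k$ and side $\ell$ comparable to $m^{-1/n}$. If $h>\ell/8$, the second entry in (4.1) is bounded by a constant, and (4.1) follows from $\kappa(P)\ge1$. So assume $h\le\ell/8$.

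Fix $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ with $0\le\chi\le1$ and $\chi=1$ for $|x|\le\frac14$. For $t\in[-1,1]^N$ put

$$
z=\sum_{k=1}^Nt_k\,\chi\big((x-x^k)/\ell\big),\qquad v=-\Delta z .
$$

Impose the $m$ homogeneous linear conditions

$$
(S(\xi^i)v)(\hat x(\xi^i))=0,\qquad i=1,\dots,m. \tag{4.8}
$$

As in the rounding argument of Beck and Fiala [4], choose an extreme point $t$ of the resulting polytope. At least $N-m\ge N/2$ of its coordinates equal $\pm1$. Direct differentiation gives

$$
S(\xi)v=z/a-S(\xi)\nabla\cdot(z\nabla a/a). \tag{4.9}
$$

*The anchored form is small.* By (4.2) and (4.9), $S(\xi^i)v$ has Lipschitz constant at most $C/\ell$. It vanishes on $\partial D$ and, by (4.8), at $\hat x(\xi^i)$. Therefore

$$
|(S(\xi^i)v)(x)|\le\frac C\ell\min\{|x-\hat x(\xi^i)|,\ 1-|x|\}\le\frac C\ell|Y(x,\xi^i)| .
$$

The last step uses (4.5) and the fact that the larger entry of the minimum is at least $1/4$. Because the $W_i$ are nonnegative, we may square this inequality and integrate it against them. With (4.7) and $\|v\|\le C\ell^{-2}$, this gives

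$$
P[v]\le C\big(\ell^{-4}+\ell^{-2}h^2/\varepsilon\big).
$$

*The exact form is large.* If $|t_k|=1$, then (4.3) and (4.9) give $|S(\xi)v|\ge\frac23-\frac13$ on the ball $|x-x^k|\le\ell/4$, for every $\xi$. In particular, $|Sv|\ge\frac13$ on

$$
\big\{(x,\xi):\ |x-\hat x(\xi)|\le h,\ \ |\hat x(\xi)-x^k|\le\ell/8\text{ for some }k\text{ with }|t_k|=1\big\}.
$$

By Lemma 4.3 this set has measure at least $cN\ell^nh^n\ge ch^n$. Since $n<4$, removing the exceptional set of Lemma 4.4 leaves at least half of this measure for large $\gamma$, independently of $m$. Hence $H_\gamma[v]\ge c\gamma h^n\ge c/\varepsilon$.

Combining the two estimates,

$$
\kappa(P)\ge\frac{H_\gamma[v]}{P[v]}\ge c\min\{\ell^4/\varepsilon,\ \ell^2/h^2\},
$$

which is (4.1). ∎

**Remark 4.5.** If $a(x,\xi)=\nu(\xi)a_0(x)$, a single anchor reproduces $H_\gamma$ exactly, with the weight $\nu(\xi^1)^2\,\mathbb E[(1+w_\gamma)\nu^{-2}]\,dx$. The elliptic benchmarks in [1, §§5.1–5.2] have this separable form, so they cannot exhibit (4.1). We do not know the sharp count for $d<n$.

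## 5. Anchored Hessians with signed weights

For the lower bound we enlarge the class further, to the *coupled* forms

$$
P[v]=\beta\|v\|^2+\sum_{i,k=1}^m\int_{\overline D}(S(\xi^i)v)(S(\xi^k)v)\,dW_{ik}, \tag{5.1}
$$

with finite signed measures $W_{ik}$. These include every Hessian obtained by replacing $S(\xi)$ with a linear interpolant based on $m$ parameter values.

**Theorem 5.1.**

*(a) Let Assumption 2.1 hold. For $u\in L^2(D)$, let $P_q(u)$ be the form (1.3) with $\beta=\alpha$, the $m=q^d$ Chebyshev nodes as anchors, and*

$$
dW_i=\mathbb E\big[\big(1+\gamma\phi''(r(u))\big)L_i\big]\,dx. \tag{5.2}
$$

*If $q\ge C\log\gamma$, then $\|P_q(u)-H(u)\|\le\alpha/4$ for every $u$. In particular, $P_q(u)$ is positive definite and $\kappa(P_q(u^\gamma))\le5/3$. For arbitrary $q\ge1$, a suitable increase of $\beta$ in $P_q(u^\gamma)$ gives*

$$
\kappa(P)\le1+C\sqrt\gamma\,\exp(-c\,m^{1/d}).
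$$

*(b) Let $n\le3$, $d\ge1$ and $\alpha,\varepsilon_0>0$. There is a problem satisfying Assumption 2.1, with $\mathbb P$ uniform, that has the following property. For all sufficiently large $\gamma$, the minimizer $u^\gamma$ is interior, and every form (5.1) with $m\ge1$ satisfies*

$$
\kappa(P)\ge c\sqrt\gamma\,\exp(-C\,m^{1/d}). \tag{5.3}
$$

### 5.1. The upper bound

*Proof of Theorem 5.1(a).* The form $P_q(u)[v]$ is obtained from $H(u)[v]$ by replacing $(Sv)^2$ with its interpolant. Lemma 2.5 gives

$$
\|P_q(u)-H(u)\|\le C\mathrm e^{-cq}\int\big(1+\gamma\phi''(r(u))\big)\,d\pi .
$$

The integral is at most $C\gamma$ for every $u$. Since $H(u)\ge\alpha I$, the first assertions follow.

At $u^\gamma$, Lemma 2.4 bounds the right-hand side by $\Delta=C\sqrt\gamma\,\mathrm e^{-cq}$. Taking $\beta=\alpha+\Delta$ gives $H_\gamma\le P\le(1+2\Delta/\alpha)H_\gamma$. ∎

**Remark 5.2.** For $q\ge C\log\gamma$ we have $\|I-P_q(u)^{-1}H(u)\|\le\frac4{3\alpha}\cdot\frac\alpha4=\frac13$. If $u^\gamma$ is interior, the iteration (3.3) with $P_q$ in place of $\tilde H$ and unit steps therefore halves the error in each step near $u^\gamma$. The anchors need not move during the iteration. The signed weights enter only the Hessian, so the objective stays convex.

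### 5.2. A problem with a reflection symmetry

Already in one space dimension, the coefficient must expose all $d$ parameters. We achieve this with a Lipschitz curve in $\mathbb R^d$ that rests at every point of a sequence of product grids. That a curve can be large in this sense for polynomials of several variables is familiar from pluripotential theory [6].

Put $\vartheta=2^{-d-3}$. For $\mathbf i\in\{0,1\}^d$, choose disjoint closed intervals $J_{\mathbf i}\subset(\frac12,1)$ of length $2\vartheta$. Let $\lambda_{\mathbf i}$ be the increasing affine map taking $[0,1]$ onto $J_{\mathbf i}$. Choose a Lipschitz map $b_0:\mathbb R\to[0,1]^d$ that vanishes outside $(\frac12,1)$ and equals $\mathbf i$ on $J_{\mathbf i}$.

On Lipschitz functions vanishing outside $(\frac12,1)$, with norm $\|b'\|_\infty$, the map

$$
b\mapsto b_0+\vartheta\sum_{\mathbf i}b\circ\lambda_{\mathbf i}^{-1}
$$

is a contraction with factor $\frac12$. Its fixed point $b$ takes values in $[0,2]^d$, vanishes on $[0,\frac12]$, and satisfies $b(\lambda_{\mathbf i}t)=\mathbf i+\vartheta b(t)$ for $t\in[0,1]$. For $l\ge1$ put

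$$
Z_l=\Big\{\sum_{k=0}^{l-1}i_k\vartheta^k:\ i_k\in\{0,1\}\Big\}.
$$

Iterating the identity for $b$ shows that

$$
\text{for each }z\in Z_l^d,\quad b=z\text{ on a subinterval of }(\tfrac12,1)\text{ of length }\tfrac12(2\vartheta)^l. \tag{5.4}
$$

Let $B=6\cdot2^d$ and $\tau=1/(4dB)$. The following lemma is proved in Appendix B.

**Lemma 5.3.** *Let $q=2^l$ with $l\ge1$, and let $F(\xi)=\sum_{z\in Z_l^d}c_z/(1+\tau z\cdot\xi)$ with $\max_z|c_z|=1$. If $\xi$ is uniform on $\Gamma$, then $\mathbb EF^2\ge\mathrm e^{-Cq}$, where $C$ depends only on $d$.*

For $n=1$ take $D=(-1,1)$ and $s(x)=x$. For $n=2,3$ take $D=\{1<|x|<2\}$, and let $s$ be the radial harmonic function with values $-1$ and $1$ on the inner and outer spheres. In each case $|\nabla s|$ is bounded above and away from zero. Let $\mathbb P$ be uniform, and put

$$
\hat a(t,\xi)=1+\tau\,b(|t|)\cdot\xi,\qquad a(x,\xi)=\hat a(s(x),\xi).
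$$

Then $\frac12\le a\le\frac32$. Since $s$ is harmonic,

$$
A(\xi)(y\circ s)=-|\nabla s|^2\,(\hat ay')'\circ s. \tag{5.5}
$$

For $y\in X$, define $M_y$ by the identity $\int_D\varphi(s)y\,dx=\int_{-1}^1\varphi M_y\,dt$ for all continuous $\varphi$. Apply Lemma 2.6 with

$$
\rho=|s|,\qquad\mathcal M(v)=\mathbb E\big[M_{S(\xi)v}(0)\big]\int_{\mathbb R}\omega(|t|)\,dt .
$$

**Lemma 5.4.** *The functional $\mathcal M$ is bounded. For this problem, $\|u^\gamma-u^*\|\le C\varepsilon$ and*

$$
c\gamma\,\mathrm e^{-2|s|/\varepsilon}\le w_\gamma\le C\gamma\,\mathrm e^{-2|s|/\varepsilon}\qquad\text{on }\Xi .
$$

*Proof.* For $n=1$ we have $M_y=y$. Otherwise $M_y$ is a smooth factor times a smoothly reparametrized spherical mean of $y$. In both cases,

$$
\|M_y\|_{C^1[-1,1]}\le C\|M_y\|_{H^2(-1,1)}\le C\|y\|_X,\qquad M_y(\pm1)=0 .
$$

So $\mathcal M$ is bounded, and the extension of $M_y$ by zero is Lipschitz. By (2.2),

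$$
\eta\le\sup_{\|v\|=1}\mathbb E\int_{\mathbb R}\omega(|t|)\,\big|M_{Sv}(0)-M_{Sv}(\varepsilon t)\big|\,dt\le C\varepsilon .
$$

Now (2.6) gives $\|u^\gamma-u^*\|\le C\varepsilon$. Hence $\big|r^\gamma-|s|\big|\le C\varepsilon$ on $\Xi$, and (2.3) gives the bounds on $w_\gamma$. ∎

### 5.3. The lower bound

*Proof of Theorem 5.1(b).* By Lemma 5.4, $u^\gamma$ is interior for large $\gamma$. Given $m$ anchors, let $q=2^l$ be the smallest power of two with $q^d>m$. Then $l\ge1$ and $q\le2m^{1/d}$.

For each $z\in Z_l^d$, rescale a fixed smooth bump to a function $U_z$ of integral one supported in the interval (5.4). For $U=\sum_zc_zU_z$ put

$$
F(\xi)=\int_0^1\frac{U(t)}{\hat a(t,\xi)}\,dt=\sum_{z\in Z_l^d}\frac{c_z}{1+\tau z\cdot\xi}.
$$

There are $q^d>m$ coefficients, so we can arrange that $\max_z|c_z|=1$ and $F(\xi^i)=0$ at every anchor. By (5.4) and Lemma 5.3,

$$
\|U'\|_\infty\le C(2\vartheta)^{-2l}\le\mathrm e^{Cq},\qquad\mathbb EF^2\ge\mathrm e^{-Cq}. \tag{5.6}
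$$

Define two controls by

$$
v_+=|\nabla s|^2U'(|s|),\qquad v_-=\operatorname{sign}(s)\,v_+ .
$$

By (5.5), their states are $y_\pm(s,\xi)$. Here $y_\pm$ vanishes at both ends of $[-1,1]$, and $-(\hat ay_\pm')'$ is the even, respectively odd, extension of $U'$. The even solution is

$$
y_+(t,\xi)=\int_{|t|}^1\frac{U(t')}{\hat a(t',\xi)}\,dt',
$$

which equals $F(\xi)$ for $|t|\le\frac12$.

*The anchors cannot distinguish the two controls.* At an anchor, $y_+$ vanishes on $[-\frac12,\frac12]$. Thus $\operatorname{sign}(t)y_+$ solves the odd problem, and

$$
S(\xi^i)v_-=\operatorname{sign}(s)\,S(\xi^i)v_+,\qquad i=1,\dots,m .
$$

All pointwise products in (5.1) agree for $v_+$ and $v_-$, and $\|v_+\|=\|v_-\|$. Therefore $P[v_+]=P[v_-]$.

*The exact Hessian distinguishes them.* For every $\xi$ the function $y_-$ is odd, by uniqueness. Its flux $\hat ay_-'$ has a zero by Rolle's theorem, and the derivative of the flux is bounded by $\|U'\|_\infty$. Hence $|y_-(t,\xi)|\le4|t|\,\|U'\|_\infty$. Lemma 5.4 now gives

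$$
H_\gamma[v_-]\le C(1+\gamma\varepsilon^3)\|U'\|_\infty^2\le C\|U'\|_\infty^2,
$$

$$
H_\gamma[v_+]\ge c\gamma\,\mathbb EF^2\int_{-1/2}^{1/2}\mathrm e^{-2|t|/\varepsilon}\,dt\ge c\sqrt\gamma\;\mathbb EF^2 .
$$

Together with (5.6), this yields $\kappa(P)\ge H_\gamma[v_+]/H_\gamma[v_-]\ge c\sqrt\gamma\,\mathrm e^{-Cq}$, which proves (5.3). ∎

## Appendix A. Proof of Lemma 2.5

The one-dimensional Lagrange polynomial for the Chebyshev zero $t_i$ is $q^{-1}\big(1+2\sum_{k=1}^{q-1}T_k(t_i)T_k(t)\big)$. Hence $|L_i|\le2^d$.

Since $A$ is affine and $S$ is bounded on $\Gamma$, a Neumann series extends $S$ to a bounded holomorphic $\mathcal L(L^2,X)$-valued function on a product of Bernstein ellipses. The map $(Sv)^2$ is holomorphic there with values in $C(\overline D)$, and is bounded by $C\|v\|^2$.

Let $F$ be any Banach-valued function that is holomorphic and bounded by $M$ on this set. Cauchy's formula in each variable bounds its Chebyshev coefficients by $\|F_\nu\|\le2^dM\mathrm e^{-c|\nu|}$; see [17, Ch. 8]. The operator $I_q$ reproduces $T_\nu$ when $\max_k\nu_k<q$, and sends every other $T_\nu$ to zero or to some $\pm T_{\nu'}$. Therefore, with a smaller $c$,

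$$
\sup_\Gamma\|F-I_qF\|\le2\sum_{\max_k\nu_k\ge q}\|F_\nu\|\le CM\mathrm e^{-cq}.
$$

Apply this to $S$ and to $(Sv)^2$. ∎

## Appendix B. Proof of Lemma 5.3

We first show that $F$ has a Taylor coefficient that is not too small. Fix a point of $Z_l$. Exactly $2^{l-1-k}$ other points first differ from it in digit $k$. Each of them is at distance at least $\vartheta^k-\sum_{i>k}\vartheta^i\ge\vartheta^{k+1}$. Since $\sum_k(k+1)2^{l-1-k}\le2q$, the product of the distances to all other points is at least $\vartheta^{2q}$.

Choose $z^*$ with $|c_{z^*}|=1$. Let $\Lambda$ be the tensor Lagrange polynomial that equals one at $z^*$ and vanishes on the rest of $Z_l^d$. Its total degree is less than $dq$. Because $Z_l\subset[0,2]$, the absolute values of its monomial coefficients sum to at most $(3^q\vartheta^{-2q})^d$. From $|\sum_zc_z\Lambda(z)|=1$ we deduce that $|\sum_zc_zz^\nu|\ge\mathrm e^{-Cq}$ for some $\nu$ with $|\nu|<dq$. The coefficient of $\xi^\nu$ in $F$ is

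$$
(-\tau)^{|\nu|}\frac{|\nu|!}{\nu!}\sum_zc_zz^\nu ,
$$

so its absolute value is at least $\mathrm e^{-C_1q}$.

Next we pass to the $L^2(\mathbb P)$ norm. By the three-term recurrence, the absolute values of the coefficients of the Legendre polynomial of degree $k$ sum to at most $3^k$. After normalization in $L^2(dt/2)$ the bound is $6^k$. A polynomial of total degree at most $R\ge1$ has at most $(R+1)^d\le2^{dR}$ tensor Legendre terms. Each of its monomial coefficients is therefore at most $B^R$ times its $L^2(\mathbb P)$ norm.

Let $F_R$ be the Taylor polynomial of $F$ of total degree $R\ge dq$. Since $|\tau z\cdot\xi|\le1/(2B)$, we have $|F-F_R|\le q^d(2B)^{-R}$ on $\Gamma$. Thus

$$
\|F\|_{L^2(\mathbb P)}\ge B^{-R}\big(\mathrm e^{-C_1q}-q^d2^{-R}\big).
$$

Take $R=C_2q$, with an integer $C_2\ge d$ so large that the bracket is at least $\frac12\mathrm e^{-C_1q}$ for all $q\ge2$. This gives $\mathbb EF^2\ge\mathrm e^{-Cq}$. ∎
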